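\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\sat}{Sat}
\DeclareMathOperator{\dom}{dom}
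\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\KL}{KL}

\title{Chordal context-specific models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exact scope of the context-specific Hammersley--Clifford theorem that Alexandr, Duarte and Vill proved for balanced CStrees. A family of contexts defines a log-linear model and attaches a graph to every outcome. We show that factorization, with zeros allowed, is equivalent to the saturated context-specific independence statements if and only if the family satisfies a local chordality condition. The statements then give a Markov basis. Conversely, every ideal of saturated statements that stays prime when states are split comes from a chordal family. Balanced CStrees are the case in which all the graphs share a perfect ordering, and a chordal model can have exponentially fewer parameters than any CStree model containing it. Finally, we prove that the Markov basis mixes rapidly on every fiber, with a sharp spectral gap bound that does not depend on the number of variables.
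\end{abstract}

\maketitle

\section{Introduction}

An undirected graphical model for discrete random variables $(X_1,\dots,X_p)$ has two descriptions: a factorization over the cliques of a graph, and a list of conditional independence statements. By the Hammersley--Clifford theorem, they agree for positive distributions \cite{L96}. Geiger, Meek and Sturmfels showed that they agree for all distributions exactly when the graph is chordal, and that this is also equivalent to closedness of the parametrized model \cite[Theorem 4.4]{GMS06}. For a chordal graph, the independence statements also supply a Markov basis \cite{D03,GMS06}.

A context-specific independence (CSI) statement is required to hold only at specified values of the conditioning variables \cite{BFGK96}. It is \emph{saturated} if it involves all the variables. Alexandr, Duarte and Vill \cite{ADV} carried one direction of the theory above over to CSI statements. They work with the CStrees of Duarte and Solus \cite{DS22}, and call the model of a balanced CStree a \emph{decomposable CSmodel}. Their main theorem says that such a model is cut out by the binomials of its saturated CSI statements, also on the boundary of the simplex, and that these binomials form a Markov basis \cite[Theorems 1.1 and 5.3, Remark 5.4]{ADV}.

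Related work on staged trees shows that balanced trees have toric ideals \cite{DG20} with Gr\"obner bases of degree at most two \cite{AD21,GMN22}. Like \cite{ADV}, these papers start from a given tree. On the undirected side, CSI statements have been studied through stratified graphs \cite{NPKC14}, and Edera, Bromberg and Schl\"uter give a context-specific factorization theorem for positive distributions \cite{EBS13}. These results do not say for which context-specific models the conclusion of \cite{ADV} holds. We answer this question, without assuming a tree or an ordering of the variables.

Let $\FF$ be any family of contexts, that is, of events $X_C=x_C$. As in \cite{DDL97}, a distribution \emph{factorizes} according to $\FF$ if the probability of an outcome is a product of weights, one for each context of $\FF$ that the outcome satisfies. These distributions form the model $\MM(\FF)$. Hierarchical models and decomposable CSmodels arise in this way. For an outcome $x$, let $G_x$ be the graph that joins two variables when they occur together in a context of $\FF$ satisfied by $x$. We call $\FF$ \emph{chordal} if every $G_x$ is chordal, every clique of $G_x$ is covered by one such context, and the neighbors of $j$ in $G_x$ do not depend on $x_j$ (Definition~\ref{def:chordal}).

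\begin{theorem}[Context-specific Hammersley--Clifford and its converse]\label{thm:HC}
For a family of contexts $\FF$, the following are equivalent.
\begin{enumerate}
\item $\FF$ is chordal.
\item A distribution $f$, possibly with zeros, factorizes according to $\FF$ if and only if the binomials of the saturated CSI statements of $\FF$ vanish at $f$.
\item $\MM(\FF)$ is closed and contains all product distributions.
\end{enumerate}
If these hold, the binomials in \textup{(2)} form a Markov basis, and a Gr\"obner basis with squarefree leading terms.
\end{theorem}

The Markov basis statement has its own converse, which does not presuppose a parametrization. The binomials of a set of saturated statements form a Markov basis of some log-linear model exactly when they generate a prime ideal. To \emph{refine} a set of statements is to split each state of each variable into one or more states, and to impose each statement in all contexts that lie over its original context.

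\begin{theorem}\label{thm:prime}
For a set $\CC$ of saturated CSI statements, the following are equivalent.
\begin{enumerate}
\item The ideal of $\CC$ is the toric ideal of a chordal family.
\item The ideal of every refinement of $\CC$ is prime.
\item The ideal of the refinement that splits every state in two is prime.
\end{enumerate}
\end{theorem}

The next result locates the models of \cite{ADV} in this class, so that their theorem becomes a special case of Theorem~\ref{thm:HC}. A CStree attaches to each outcome $x$ a directed acyclic graph (DAG) $D_x$, which records the parents that each variable has along the path to $x$.

\begin{theorem}\label{thm:trees}
A CStree is balanced if and only if all the DAGs $D_x$ are perfect. The closures of decomposable CSmodels are exactly the models of those chordal families whose graphs $G_x$ have a common perfect ordering.
\end{theorem}

A common ordering is a strong restriction. Example~\ref{ex:hub} gives a chordal model of dimension $2q^2-1$ that lies in no CStree model of dimension less than $2^{q-1}$.

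A Markov basis only guarantees that the fibers of the sufficient statistic are connected. Our last theorem makes this quantitative. Given a sample of $N$ observations, the \emph{swap chain} picks two of them, say $y$ and $z$, uniformly at random. It splits the coordinates where they differ into connected components of $G_y$, and exchanges each component independently with probability $1/2$. Each step that changes the contingency table is a single move of the Markov basis.

\begin{theorem}\label{thm:mixing-intro}
Let $\FF$ be chordal. On every fiber of samples of size $N\ge2$, the swap chain has spectral gap at least $\binom N2^{-1}$, and this bound is attained. Its mixing time is $O\bigl(N^2\log(N\log|\RR|)\bigr)$, where $\RR$ is the state space and the implied constant is absolute.
\end{theorem}

For two independent variables this chain is a lazy version of the one studied by Simper \cite{S22}. For mutually independent variables it is the uniform crossover dynamics of Caputo and Parisi \cite{CP22}. Exchanging a component of the disagreement set is Houdayer's cluster move \cite{H01}, and a pair heat bath also underlies the recent analysis of binary matrices with fixed margins in \cite{FQW26}. Our proof reduces the problem to known inequalities for random transpositions \cite{DSh81,BC24}.

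Section~\ref{sec:prelim} collects the background. Section~\ref{sec:def} defines chordal families and gives examples, and Section~\ref{sec:comb} develops their combinatorics. Theorems~\ref{thm:HC}--\ref{thm:trees} are proved in Section~\ref{sec:algebra}, and a stronger form of Theorem~\ref{thm:mixing-intro} is proved in Section~\ref{sec:mixing}. The proofs do not use the results of \cite{ADV}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The variable $X_i$ takes $d_i\ge2$ values. We write $\RR=\prod_{i\in[p]}[d_i]$ for the set of outcomes and $\RR_C=\prod_{i\in C}[d_i]$; binary states are written $0,1$. For $y,z\in\RR$, put $\delta(y,z)=\{i:y_i\ne z_i\}$. Distributions may have zeros.

We identify the context $X_C=x_C$ with the set $Q=[x_C]=\{y\in\RR:y_C=x_C\}$, and call $C=\dom Q$ its \emph{domain}. A \emph{family of contexts} $\FF$ is always assumed to contain $\RR$, the context with empty domain. The model $\MM(\FF)$ consists of all distributions of the form
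\[
f(x)=\prod_{Q\in\FF,\;x\in Q}\theta_Q,\qquad \theta_Q\ge0 .
\]
The \emph{toric ideal} of $\FF$ is the kernel of the map $\psi_\FF$ that sends the variable $p_x$ of $\R[p_x:x\in\RR]$ to this monomial. Its exponent vector is $a(x)=(\one_Q(x))_{Q\in\FF}$.

\subsection{Saturated statements and swaps}
A \emph{saturated CSI statement} has the form $X_A\ind X_B\mid x_C$, where $[p]$ is the disjoint union of $A,B,C$ and $x_C\in\RR_C$. Its binomials are
\begin{equation}\label{eq:swap}
p_yp_z-p_{y'}p_{z'},\qquad y,z\in[x_C],\quad y'=y_Az_Bx_C,\quad z'=z_Ay_Bx_C .
\end{equation}
A statement that also conditions on variables with unspecified values has the same binomials as the set of its specializations, so this form suffices. For a set $\CC$ of saturated statements, $I_\CC$ is the ideal generated by their binomials. We write $\sat(\FF)$ for the set of saturated statements whose binomials vanish on $\MM(\FF)$.

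\begin{lemma}\label{lem:sat}
The statement $X_A\ind X_B\mid x_C$ lies in $\sat(\FF)$ if and only if no $Q\in\FF$ that meets $[x_C]$ has a domain meeting both $A$ and $B$. In that case $a(y)+a(z)=a(y')+a(z')$ in \eqref{eq:swap}.
\end{lemma}
\begin{proof}
If there is no such $Q$, then on $[x_C]$ each $\one_Q$ depends only on the coordinates in $A$ or only on those in $B$. This gives the identity, and hence the statement. If there is such a $Q$, take $y\in Q\cap[x_C]$. Obtain $z$ from $y$ by changing one coordinate in $A\cap\dom Q$ and one in $B\cap\dom Q$. Among $y,z,y',z'$ only $y$ lies in $Q$, so \eqref{eq:swap} does not vanish at the distribution proportional to $2^{\one_Q}$.
\end{proof}

A \emph{sample} is a sequence $\omega=(\omega^1,\dots,\omega^N)\in\RR^N$ of \emph{observations}. It has monomial $p^\omega=\prod_ip_{\omega^i}$ and sufficient statistic $a(\omega)=\sum_ia(\omega^i)$. A \emph{fiber} is the set of all samples with the same statistic as a given one. Since $\RR\in\FF$, they all have the same size.

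A \emph{$\CC$-swap} either transposes two observations, or replaces two observations $y,z$ by $y',z'$ as in \eqref{eq:swap} for a statement in $\CC$. When $\CC=\sat(\FF)$ we just say \emph{swap}. We use two standard facts \cite{DSt98}. First, $p^\omega-p^{\omega'}\in I_\CC$ if and only if $\omega$ and $\omega'$ are connected by $\CC$-swaps. Second, $\ker\psi_\FF$ is spanned by the binomials $p^\omega-p^{\omega'}$ with $a(\omega)=a(\omega')$. Thus $I_{\sat(\FF)}=\ker\psi_\FF$ if and only if swaps connect every fiber, and then the binomials of $\sat(\FF)$ are called a \emph{Markov basis}.

\subsection{Chordal graphs}
A graph is \emph{chordal} if it has no chordless cycle of length at least four. Cliques need not be maximal, and components are regarded as vertex sets. An ordering of the vertices is \emph{perfect} if the earlier neighbors of each vertex form a clique. We need the following classical facts \cite{BP93,L96}.
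\begin{enumerate}
\item[(G1)] Let $S$ be an inclusion-minimal set separating two vertices $u,v$ of $G$. Then every vertex of $S$ has a neighbor in the component of $u$ in $G-S$. If $G$ is chordal, then $S$ is a clique.
\item[(G2)] The maximal cliques of a chordal graph $G$ can be listed as $K_1,\dots,K_r$ so that, with $H_s=K_1\cup\dots\cup K_s$ and $S_s=K_s\cap H_{s-1}$, the set $S_s$ separates $K_s\setminus S_s$ from $H_{s-1}\setminus S_s$ in $G$.
\item[(G3)] A graph with a perfect ordering is chordal, and the earlier neighbors of a vertex separate it from the other earlier vertices.
\end{enumerate}
For (G2), list the nodes of a junction tree so that every initial segment is a subtree. For the separation in (G3), note that a shortest violating path is chordless and that its latest vertex is an interior one. That vertex would have two nonadjacent earlier neighbors.

\subsection{Balanced CStrees}
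We recall the definitions of \cite{DS22,ADV} in our notation. A \emph{CStree} $\TT$ with ordering $1,\dots,p$ specifies, for each $k\in[p]$, a partition of $\RR_{[k-1]}$ into \emph{stages}. Each stage is the set of all extensions of some $x_C$ with $C\subseteq[k-1]$. For $x\in\RR$, let $\pa_x(k)$ be the set $C$ belonging to the stage of $x_{[k-1]}$. These sets are the parent sets of a DAG $D_x$. It is \emph{perfect} if any two parents of a vertex are adjacent.

The edge from $x_{[k-1]}$ to $x_{[k]}$ in the event tree carries the label $\theta_Q$ with $Q=[x_{\pa_x(k)\cup\{k\}}]$. These contexts, together with $\RR$, form a family $\FF_\TT$. The model $\MM(\TT)$ is obtained by multiplying labels along root-to-leaf paths, where the labels are positive and sum to one at each stage. Allowing zero labels gives its closure $\overline{\MM(\TT)}$.

For a vertex $v$ of the tree, the polynomial $t(v)$ is the sum, over all paths from $v$ to a leaf, of the product of the labels on the path. Here the labels are indeterminates. The tree is \emph{balanced} if
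\[
t(vs)\,t(wr)=t(vr)\,t(ws)
\]
whenever $v,w\in\RR_{[k-1]}$ lie in one stage and $r,s\in[d_k]$. In that case $\MM(\TT)$ is a \emph{decomposable CSmodel}.

\section{Chordal families and first examples}\label{sec:def}

Let $\FF$ be a family of contexts. For $x\in\RR$, put
\[
\Gamma_x=\{K\subseteq[p]: K\subseteq\dom Q\text{ for some }Q\in\FF\text{ with }x\in Q\}.
\]
Let $G_x$ be the graph on $[p]$ whose edges are the two-element sets in $\Gamma_x$, and let $N_x(j)$ be the set of neighbors of $j$ in $G_x$.

\begin{definition}\label{def:chordal}
The family $\FF$ is \emph{chordal} if
\begin{enumerate}
\item[(C1)] for every $x$, the graph $G_x$ is chordal and all its cliques, including the singletons, belong to $\Gamma_x$;
\item[(C2)] $N_x(j)=N_y(j)$ whenever $\delta(x,y)=\{j\}$.
\end{enumerate}
\end{definition}

If $\FF$ consists of all outcomes of all cliques of one graph, then $\FF$ is chordal exactly when the graph is. In general, condition (C2) cannot be dropped.

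\begin{example}
For two binary variables, take all contexts involving at most one variable, together with $X_1X_2=00$. This family satisfies (C1) but not (C2). Every positive distribution factorizes, but the uniform distribution on $\{00,01,10\}$ does not.
\end{example}

Chordal families can be specified by their graphs. The following description is proved in Section~\ref{sec:comb}. It resembles the rule for stratified graphs that an edge is switched by its common neighbors \cite{NPKC14}, but here the neighbors are taken in $G_x$ itself.

\begin{proposition}\label{prop:graphs}
Graphs $(G_x)_{x\in\RR}$ on $[p]$ are the graphs of a chordal family if and only if they are all chordal and satisfy the condition
\begin{enumerate}
\item[(L)] if $\delta(x,y)=\{j\}$, then every edge that belongs to exactly one of $G_x,G_y$ has both ends in $N_x(j)$.
\end{enumerate}
\end{proposition}

\begin{example}
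Let $p=3$. By (L), the presence of the edge $23$ can depend only on $x_1$. If it does depend on $x_1$, then (L) forces the edges $12$ and $13$ to be present at every outcome. So, up to relabeling, either $G_x$ is constant, or it is the path $2-1-3$ for some values of $x_1$ and the triangle for the others. In both cases there is a common perfect ordering. By Theorem~\ref{thm:trees}, in three variables we get exactly the decomposable CSmodels described in \cite[Section 3]{ADV}.
\end{example}

From four variables on, the class is larger.

\begin{example}\label{ex:hub}
Let $q\ge3$, let $X_0$ take values in $[q]$, and let $X_1,\dots,X_q$ be binary. Let $\FF$ consist of $\RR$ and all contexts
\[
X_0=h,\quad X_h=s,\quad X_j=t\qquad(h,j\in[q],\ h\ne j,\ s,t\in\{0,1\}).
\]
Given $X_0=h$, the model is a naive Bayes model with hub $X_h$. Its dimension is therefore $(q-1)+q(2q-1)=2q^2-1$. In $G_x$, the vertices $0$ and $x_0$ are adjacent to all others and there are no further edges. Conditions (C1) and (C2) are immediate.

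Fix any ordering, and let $\ell$ be its last variable. There are at least $2^{q-1}$ values of the other variables at which $\ell$ is adjacent to every other vertex. No $G_x$ is complete, so the ordering is not perfect for all $G_x$. By Theorem~\ref{thm:trees}, $\MM(\FF)$ is not the closure of a decomposable CSmodel.

Now let $\TT$ be any CStree with this ordering, balanced or not, such that $\MM(\FF)\subseteq\overline{\MM(\TT)}$. If $i\ne\ell$ and $i\notin\pa_x(\ell)$, then $X_i$ and $X_\ell$ are independent given the remaining coordinates of $x$. By Lemma~\ref{lem:sat}, $i\ell$ is then not an edge of $G_x$. Hence the last level of $\TT$ has at least $2^{q-1}$ singleton stages. Each contributes a free conditional probability, so $\dim\MM(\TT)\ge2^{q-1}$.
\end{example}

\section{Combinatorial properties of chordal families}\label{sec:comb}

We first show that a separation seen at one outcome persists throughout its context. We then derive the two lemmas on which the algebraic results rest.

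\subsection{Separation}

\begin{proof}[Proof of Proposition~\ref{prop:graphs}]
Let $\FF$ be chordal and $\delta(x,y)=\{j\}$. An edge of $G_x$ missing from $G_y$ lies in the domain of some $Q\in\FF$ that contains $x$ but not $y$. Then $j\in\dom Q$. By (C2), $j$ is not an end of the edge, so both ends lie in $N_x(j)=N_y(j)$. By symmetry, (L) holds.

Conversely, suppose that the graphs are chordal and satisfy (L). Since $j\notin N_x(j)$, they satisfy (C2). Let $K$ be a maximal clique of $G_x$, and let $\delta(x,y)=\{j\}$ with $j\notin K$. Choose $k\in K\setminus N_x(j)$. The graphs $G_x$ and $G_y$ have the same edges at $j$ and at $k$. If an edge $uv$ inside $K$ were missing from $G_y$, then $u,v\in N_x(j)$, and $j,u,k,v$ would be a chordless cycle of $G_y$. So $K$ is a clique of $G_y$.

A maximal clique $K'\supseteq K$ of $G_y$ contains $k$, and hence not $j$. The same argument shows that $K'$ is a clique of $G_x$, so $K'=K$. Changing one coordinate at a time, we find that $K$ is a maximal clique of $G_y$ for every $y\in[x_K]$. Let $\FF$ consist of $\RR$ and all these contexts $[x_K]$. Then $\Gamma_y$ is exactly the set of cliques of $G_y$, for every $y$.
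\end{proof}

For the rest of this section $\FF$ is chordal.

\begin{lemma}\label{lem:sep}
The components of $G_y-C$ are the same for all $y\in[x_C]$. A saturated statement $X_A\ind X_B\mid x_C$ lies in $\sat(\FF)$ if and only if $A$ is a union of these components.
\end{lemma}
\begin{proof}
Let $A,B$ partition $[p]\setminus C$, and suppose that $G_y$ has no edge between them. By (L), changing a coordinate $j\in A$ creates edges only inside $N_y(j)\subseteq A\cup C$. The same holds with $B$ in place of $A$. So the absence of edges between $A$ and $B$ holds throughout $[x_C]$ as soon as it holds at one outcome. This proves the first claim, and the second follows from Lemma~\ref{lem:sat}.
\end{proof}

\subsection{Assembling outcomes and finding leaves}

\begin{lemma}\label{lem:assemble}
Let $\omega$ be a sample and $y$ an outcome with $a(y)\le a(\omega)$ entrywise. Then swaps transform $\omega$ into a sample that contains $y$.
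\end{lemma}
\begin{proof}
List the maximal cliques of $G_y$ as in (G2). By (C1), each $[y_{K_s}]$ belongs to $\FF$. Hence every sample in the fiber of $\omega$ has an observation that agrees with $y$ on $K_s$.

We produce an observation agreeing with $y$ on $H_s$ by induction on $s$, the case $s=1$ being clear. Suppose that the observation $u$ agrees with $y$ on $H_{s-1}$, and let $z$ be an observation that agrees with $y$ on $K_s$. If $u=z$, there is nothing to do. Otherwise, let $B$ be the union of the components of $G_y-S_s$ that meet $K_s$, and let $A$ be the union of the others. Then $H_{s-1}\setminus S_s\subseteq A$ by (G2). Since $u,z\in[y_{S_s}]$, Lemma~\ref{lem:sep} provides a swap that creates $u_Az_By_{S_s}$. This outcome agrees with $y$ on $H_s$.
\end{proof}

The induction in \cite{ADV} removes the last variable. As Example~\ref{ex:hub} shows, a chordal family may have no variable that can serve as the last one. The next lemma supplies a substitute inside a single context. It is modeled on Dirac's argument for the existence of simplicial vertices; see \cite{BP93}.

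\begin{lemma}\label{lem:leaf}
Let $\Omega\subseteq\RR$ have at least two elements. There are a context $[x_S]$ and a component $D$ of $G_x-S$ such that
\begin{enumerate}
\item two elements of $\Omega\cap[x_S]$ differ on $D$;
\item for all $y\in\Omega\cap[x_S]$ and $z\in\Omega$, the set $S\cup D$ meets at most one component of the induced graph $G_y[\delta(y,z)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a pair $(x_S,D)$ \emph{admissible} if $D$ is a component of $G_x-S$, condition (1) holds, and $S$ is a clique of $G_y$ for every $y\in[x_S]$. There is an admissible pair with $S=\varnothing$. Choose an admissible pair with $|S\cup D|$ minimal.

Suppose that (2) fails for $y,z$, and take $w_1,w_2\in S\cup D$ in different components of $G_y[\delta(y,z)]$. The complement of $\delta(y,z)$ separates $w_1$ from $w_2$ in $G_y$, so it contains a minimal separating set $S'$. Let $D_i$ be the component of $w_i$ in $G_y-S'$. Lemma~\ref{lem:sep}, applied to $S'$ and its subsets, shows that $S'$ is a minimal separator of $w_1,w_2$ in $G_u$ for every $u\in[y_{S'}]$. By (G1), it is a clique of each such $G_u$. Moreover, $y$ and $z$ lie in $[y_{S'}]$ and differ at $w_i$. Thus both pairs $(y_{S'},D_i)$ are admissible.

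No edge of $G_y$ joins $D_1$ to $D_2$, so the clique $S$ misses one of them, say $D_1$. Then $w_1\in D$, and $D_1$ is connected in $G_y-S$. Hence $D_1\subseteq D$. Every vertex of $S'$ has a neighbor in $D_1$, so $S'\subseteq S\cup D$. Finally, $w_2\notin S'\cup D_1$. Therefore $S'\cup D_1\subsetneq S\cup D$, contradicting minimality.
\end{proof}

\section{Algebraic characterization of chordal context-specific models}\label{sec:algebra}

\subsection{Setup}\label{sec:setup}
Throughout this subsection $\FF$ is chordal. We begin with the Markov basis.

\begin{proposition}\label{prop:markov}
We have $\ker\psi_\FF=I_{\sat(\FF)}$. The fiber of a pair $(y,z)$ consists of the pairs obtained by exchanging $y$ and $z$ on a union of components of $G_y[\delta(y,z)]$, and each such exchange is a single swap.
\end{proposition}
\begin{proof}
Let $\omega,\omega'$ lie in one fiber. By Lemma~\ref{lem:assemble}, swaps make the first observation of $\omega$ equal to that of $\omega'$. Deleting it and using induction on $N$ shows that swaps connect the fiber.

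By Lemma~\ref{lem:sep}, the swaps of $(y,z)$ are exactly the stated exchanges; to realize one, take $C=[p]\setminus\delta(y,z)$. An exchange alters neither the difference set nor the common values outside it, so by the same lemma it does not alter the components. The stated set of pairs is therefore closed under swaps, and it is the whole fiber.
\end{proof}

Next we set up a reduction step. It is a version, within one context, of the toric fiber product step \cite{S07} used in \cite{AD21,ADV}. Call $\Omega\subseteq\RR$ \emph{stable} if every swap of two elements of $\Omega$ produces two elements of $\Omega$. By Proposition~\ref{prop:markov}, a fiber that meets $\Omega^N$ is then contained in $\Omega^N$.

Let $\Omega$ be stable with $|\Omega|\ge2$. Choose $(x_S,D)$ as in Lemma~\ref{lem:leaf}, and put $B=[p]\setminus(S\cup D)$. We call the outcomes in $[x_S]$ \emph{active}. Since $X_D\ind X_B\mid x_S$ lies in $\sat(\FF)$, stability gives
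\[
\Omega\cap[x_S]=\{x_S\}\times\Omega_D\times\Omega_B
\]
for sets $\Omega_D\subseteq\RR_D$ and $\Omega_B\subseteq\RR_B$ with $|\Omega_D|\ge2$. Fix $c\in\Omega_D$. Let $\rho\colon\Omega\to\Omega$ replace the $D$-part of each active outcome by $c$ and fix the other outcomes. We apply $\rho$ to a sample one observation at a time. Let $\mu(\omega)$ be the multiset of $D$-parts of the active observations of $\omega$.

\begin{lemma}\label{lem:reduce}
The set $\rho(\Omega)$ is a stable proper subset of $\Omega$. Let $\XX\subseteq\Omega^N$ be a fiber. Then $\mu$ is constant on $\XX$, and $\rho(\XX)$ is a fiber. The preimages in $\XX$ of a sample $\omega'\in\rho(\XX)$ are exactly the samples obtained by distributing this multiset, in any order, over the $D$-parts of the active observations of $\omega'$.
\end{lemma}
\begin{proof}
Consider a swap of $y,z\in\Omega$. If one of them is active, then by Lemma~\ref{lem:leaf}(2) the swap exchanges all or none of $\delta(y,z)\cap(S\cup D)$. So it preserves the unordered pair $\{y_{S\cup D},z_{S\cup D}\}$. Swaps are reversible and $\Omega$ is stable, so the same holds if one of the two new outcomes is active. Thus swaps within $\Omega$ preserve $\mu$. It follows that $\mu$ is constant on every fiber in $\Omega^N$ and that $\rho(\Omega)$ is stable. It is a proper subset because $|\Omega_D|\ge2$.

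For active $y$, Lemma~\ref{lem:sat} shows that $a(y)-a(\rho y)$ depends only on $y_D$. Hence $a(\omega)-a(\rho\omega)$ depends only on $\mu(\omega)$, and $\rho(\XX)$ lies in a single fiber $\XX'\subseteq\Omega^N$. Let $n$ be the size of the multiset $\mu(\XX)$. Since $\mu$ is constant on $\XX'$, every $\omega'\in\XX'$ has exactly $n$ active observations, all with $D$-part $c$. Distributing $\mu(\XX)$ over them in any order gives a sample with the statistic of $\XX$. These are clearly all the preimages of $\omega'$ in $\XX$.
\end{proof}

\subsection{Main results}

\begin{proposition}\label{prop:grobner}
If $\FF$ is chordal, then for some term order the nonzero binomials of $\sat(\FF)$ form a Gr\"obner basis of $\ker\psi_\FF$ with squarefree leading terms.
\end{proposition}
\begin{proof}
Given a term order, call a monomial \emph{reduced} if each of its quadratic divisors is the least monomial of its own fiber. We claim that for every nonempty stable $\Omega$ there is a term order on $\R[p_y:y\in\Omega]$ such that each fiber in $\Omega^N$ has at most one reduced monomial. This is clear for $|\Omega|=1$.

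Otherwise, take such an order for $\rho(\Omega)$ by induction. Choose injective maps $\alpha$ and $\beta$ from $\Omega_D$ and $\Omega_B$ to the positive integers. Give an active $y$ the weight $\alpha(y_D)\beta(y_B)$, and give the other outcomes weight zero. Compare monomials first by their images under $\rho$, then by weight, and then by any term order.

Let $p^\omega$ be reduced. By Lemma~\ref{lem:reduce} with $N=2$, the monomial $p^{\rho\omega}$ is reduced, so it is determined by the fiber of $\omega$. Hence the fiber determines the multiset of inactive observations, the multiset of $B$-parts of the active ones, and $\mu(\omega)$. If two active observations had $\alpha(y_D)<\alpha(z_D)$ and $\beta(y_B)<\beta(z_B)$, exchanging their $D$-parts would lower the weight without changing the image under $\rho$. So the $D$-parts and $B$-parts are matched in opposite order. This determines $p^\omega$ and proves the claim.

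Take $\Omega=\RR$. The least monomial of a fiber is reduced, so every other monomial of the fiber is divisible by the leading term of a quadratic binomial in $\ker\psi_\FF$. By Proposition~\ref{prop:markov}, these binomials are those of $\sat(\FF)$. Their terms are squarefree, because the fiber of $(y,y)$ has one element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HC}]
The last assertion is given by Propositions~\ref{prop:markov} and~\ref{prop:grobner}.

\smallskip
(1)$\Rightarrow$(2). A distribution that factorizes satisfies $\sat(\FF)$ by definition. Conversely, suppose that $f$ satisfies $\sat(\FF)$, and let $\Omega$ be its support. We follow the factorization criterion of \cite[Section 3]{GMS06}. By Proposition~\ref{prop:markov}, the product $\prod_if(\omega^i)$ is constant on fibers. So every integer linear relation among the vectors $a(y)$, $y\in\Omega$, also holds among the numbers $\log f(y)$. The integer relations span the real ones. Hence there is $\lambda\in\R^\FF$ with $\log f(y)=\langle\lambda,a(y)\rangle$ on $\Omega$.

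Put $\theta_Q=e^{\lambda_Q}$ if $Q$ meets $\Omega$, and $\theta_Q=0$ otherwise. These weights reproduce $f$ on $\Omega$. Suppose that they give a positive value to an outcome $y$. Then $a(y)\le a(\omega)$, where $\omega$ lists the elements of $\Omega$. By Lemma~\ref{lem:assemble}, $y$ occurs in a sample in the fiber of $\omega$, and therefore $f(y)>0$. So the weights reproduce $f$ everywhere.

\smallskip
(2)$\Rightarrow$(3). The zero set of the binomials is closed and contains all product distributions.

\smallskip
(3)$\Rightarrow$(1). Let $L$ be the span of the functions $\one_Q$, $Q\in\FF$. Taking logarithms of positive product distributions shows that $L$ contains every function of one coordinate. Closedness gives the following property.
\begin{enumerate}
\item[$(*)$] If $g\in L$ is nonnegative and $g(x)>0$, then some $Q\in\FF$ satisfies $x\in Q\subseteq\{g>0\}$.
\end{enumerate}
Indeed, if $g$ has no zero, take $Q=\RR$. Otherwise, the distributions proportional to $e^{-tg}$ lie in $\MM(\FF)$ and converge, as $t\to\infty$, to the uniform distribution on $\{g=0\}$. This limit factorizes and vanishes at $x$. Take a $Q\ni x$ with weight zero.

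We may \emph{restrict} to a set of variables $W$ at an outcome $x$, replacing $\FF$ by its nonempty intersections with $[x_{[p]\setminus W}]$. This restricts the functions in $L$ and replaces each $\Gamma_y$ by $\{K\in\Gamma_y:K\subseteq W\}$. Property $(*)$ is inherited, because a function in $L$ that is nonnegative on $[x_{[p]\setminus W}]$ becomes nonnegative everywhere after adding a large multiple of $\sum_{i\notin W}\one\{y_i\ne x_i\}$.

A \emph{line} is a context whose domain omits exactly one variable. Applying $(*)$ to the indicator of a point, and to that of a line minus a point, gives the following in every restriction.
\begin{enumerate}
\item[$(**)$] A point whose indicator is in $L$ belongs to $\FF$. If the indicator of a line through that point is also in $L$, then all points of the line belong to $\FF$.
\end{enumerate}

\emph{Singletons and \textup{(C2)}.} Restricting to $W=\{i\}$ and using $(**)$ gives $\{i\}\in\Gamma_x$. After restricting to $W=\{i,j\}$, the indicators of all lines are in $L$. So either all points belong to $\FF$ or none does. Thus the presence of the edge $ij$ in $G_x$ does not depend on $x_i$ or $x_j$, which gives (C2).

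\emph{Chordality.} Suppose that $G_x$ has a chordless cycle of length $n\ge4$. Restrict to it, and number its vertices cyclically by $1,\dots,n$. Put $\xi_i(y)=\one\{y_i=x_i\}$. Every edge of the cycle is the domain of a context of $\FF$ containing $x$, and every such domain lies within an edge. Hence $L$ contains
\[
c_i=\one\{\xi_i\ne\xi_{i+1}\}=\xi_i+\xi_{i+1}-2\xi_i\xi_{i+1}
\quad\text{and}\quad
g=2-c_1-c_2-c_3+\sum_{i>3}c_i .
\]
The sum $\sum_ic_i$ is even, so $g$ is even. As $g\ge-1$, we get $g\ge0$; this is a cycle inequality of the cut polytope \cite{BM86}. Also $g(x)=2$. Given an edge $e$, choose two of the first three edges that differ from $e$. There is an outcome with $c_i=1$ exactly on these two edges and with $\xi=1$ at both ends of $e$. At this outcome $g=0$. So every context of $\FF$ containing $x$ contains a zero of $g$, contradicting $(*)$.

\emph{Cliques.} Suppose that $W$ is a clique of some $G_x$ with $W\notin\Gamma_x$. Choose $x$ and $W$ with $n=|W|$ minimal, so that $n\ge3$. Restrict to $W$ and identify it with $[n]$. Call $y$ \emph{bad} if $G_y$ is complete and $\{y\}\notin\FF$. Then $x$ is bad. By minimality of $n$, all lines through a bad outcome belong to $\FF$.

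Let $y$ be bad and $\delta(y,y')=\{j\}$. The line through $y$ and $y'$ shows that $W\setminus\{j\}$ is a clique of $G_{y'}$, and (C2) supplies the edges at $j$. By $(**)$ we have $\{y'\}\notin\FF$, so $y'$ is bad. Hence all outcomes are bad, and $L$ contains every function that omits some coordinate. In particular it contains
\[
g=\bigl(\xi_1\xi_2\xi_3+(1-\xi_1)(1-\xi_2)(1-\xi_3)\bigr)\,\xi_4\cdots\xi_n ,
\]
in which the terms of degree $n$ cancel. This function is nonnegative, equals $1$ at $x$, and vanishes at every outcome that differs from $x$ in exactly one coordinate. By $(*)$, $\{x\}\in\FF$. This contradiction completes the proof of (C1).
\end{proof}

\subsection{Prime ideals of saturated statements}
A refinement is given by surjections $\pi_i\colon[d_i']\to[d_i]$, which we apply coordinatewise and denote by $\pi$. The refined set $\pi^*\CC$ contains $X_A\ind X_B\mid y_C$ whenever $\CC$ contains $X_A\ind X_B\mid\pi(y_C)$. Likewise, $\pi^*\FF=\{[y_C]:[\pi(y_C)]\in\FF\}$.

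Let $L_\CC$ be the space of functions $g$ on $\RR$ for which $g(\omega)=\sum_ig(\omega^i)$ is invariant under $\CC$-swaps. The next lemma is a standard property of binomial prime ideals \cite{ES96}.

\begin{lemma}\label{lem:lattice}
If $I_\CC$ is prime and $g(\omega)=g(\omega')$ for all $g\in L_\CC$, then $p^\omega-p^{\omega'}\in I_\CC$.
\end{lemma}
\begin{proof}
The difference of the count vectors of $\omega$ and $\omega'$ lies in the span of the swap moves. So, for some integer $k\ge1$, its $k$-fold multiple is an integer combination of them. Then $I_\CC$ contains a monomial multiple of $(p^\omega)^k-(p^{\omega'})^k$, which we write as $(p^\omega-p^{\omega'})h$. At the all-ones vector, $h$ equals $k$ and $I_\CC$ vanishes. Hence $h\notin I_\CC$, and primality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prime}]
(1)$\Rightarrow$(2). Let $I_\CC=\ker\psi_\FF$ with $\FF$ chordal. The family $\pi^*\FF$ is chordal, with graph $G_{\pi(y)}$ at $y$. By Lemma~\ref{lem:sep}, $\pi^*\CC\subseteq\sat(\pi^*\FF)$. By Proposition~\ref{prop:markov}, the equality $I_{\pi^*\CC}=\ker\psi_{\pi^*\FF}$ will follow if $\pi^*\CC$-swaps connect the fiber of every pair $(y,z)$.

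Put $\delta=\delta(y,z)$ and $u=\pi(y)$, and choose $v\in\RR$ with $\delta(u,v)=\delta$. The fibers of $(y,z)$ and $(u,v)$ are both indexed by the unions of components of $G_u[\delta]$. A statement of $\CC$ that acts on the second fiber has context $[u_C]$ with $C\cap\delta=\varnothing$. Its refinement with context $[y_C]$ exchanges the same coordinates on the first fiber. The second fiber is connected, and hence so is the first.

\smallskip
(2)$\Rightarrow$(3) is trivial.

\smallskip
(3)$\Rightarrow$(1). Write the doubled outcomes as $(x,e)\in\RR\times\{0,1\}^p$, and let $\CC'$ be the doubled set of statements. The maps $p_x\mapsto p_{(x,0)}$ and $p_{(x,e)}\mapsto p_x$ make the quotient ring of $I_\CC$ a retract of that of $I_{\CC'}$. So $I_\CC$ is prime too.

Define graphs $G_x$ as follows. The vertices $i,j$ are nonadjacent if and only if $\CC$ has a statement whose context contains $x$ and which puts one of $i,j$ in $A$ and the other in $B$. This condition does not depend on $x_i$ or $x_j$. When it holds, every $g\in L_\CC$ has zero mixed differences in the coordinates $i,j$ at $x$.

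We first verify (L). Let $\delta(x,y)=\{j\}$; the edges at $j$ are the same in $G_x$ and $G_y$. Let $i,j,k$ be distinct, and suppose that neither $jk$ nor $ik$ is an edge of $G_x$. By symmetry, it suffices to show that $ik$ is not an edge of $G_y$. Choose $z$ with $\delta(x,z)=\{i\}$. Let a star denote replacement of the $k$th coordinate by a fixed value other than $x_k$. For all $g\in L_\CC$,
\[
g(y^*)-g(y)=g(x^*)-g(x)=g(z^*)-g(z).
\]
By Lemma~\ref{lem:lattice}, $\CC$-swaps connect $(y,z^*)$ to $(y^*,z)$. All pairs along the way have difference set $\{i,j,k\}$, so the context of each statement used contains $y$. In total, coordinate $k$ is exchanged and coordinate $i$ is not. Hence one of these statements puts $i$ and $k$ on different sides, as required.

Next, suppose that $G_x$ has a chordless cycle of length at least four. Partition its vertices into three nonempty arcs $W_1,W_2,W_3$. For $\varepsilon\in\{0,1\}^3$, let $y^\varepsilon=(x,e)$, where $e$ equals $\varepsilon_s$ on $W_s$ and $0$ off the cycle. Let $\omega$ and $\omega'$ list the $y^\varepsilon$ with $\varepsilon_1+\varepsilon_2+\varepsilon_3$ even and odd, respectively.

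For $g\in L_{\CC'}$, the function $e\mapsto g(x,e)$ has zero mixed differences for every non-edge of $G_x$. So its multilinear expansion involves only monomials supported on cliques. Every clique misses one of the arcs, and therefore $g(\omega)=g(\omega')$. By Lemma~\ref{lem:lattice}, $\CC'$-swaps connect $\omega$ to $\omega'$. But any two observations of $\omega$ differ on a union of two arcs, which is connected in $G_x$. A statement that applies to them has no edge of $G_x$ between $A$ and $B$. Thus $\CC'$-swaps can only permute $\omega$, a contradiction.

By Proposition~\ref{prop:graphs}, the $G_x$ are the graphs of a chordal family $\FF$. By Lemma~\ref{lem:sep}, $\CC\subseteq\sat(\FF)$. Conversely, let $X_A\ind X_B\mid x_C$ lie in $\sat(\FF)$ and let $g\in L_\CC$. Throughout $[x_C]$, the mixed differences of $g$ vanish for all $i\in A$ and $j\in B$. So on $[x_C]$, $g(y)$ is a function of $y_A$ plus a function of $y_B$. By Lemma~\ref{lem:lattice}, the binomials of the statement lie in $I_\CC$. Hence $I_\CC=I_{\sat(\FF)}=\ker\psi_\FF$.
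\end{proof}

\begin{remark}
Theorem~\ref{thm:prime} does not classify the ideals $I_\CC$ that are prime on one fixed state space, and there are more of those. For four binary variables, the statements $X_1\ind X_2\mid X_3X_4=00$ and $X_3\ind X_4\mid X_1X_2=00$ have the ideal
\[
\langle p_{0000}p_{1100}-p_{1000}p_{0100},\ p_{0000}p_{0011}-p_{0010}p_{0001}\rangle .
\]
The two generators and $p_{0000}$ form a homogeneous regular sequence, and the quotient becomes a domain when $p_{0000}$ is inverted. So the ideal is prime. However, $G_{0000}$ is a four-cycle, and the proof above shows that the doubled ideal is not prime.
\end{remark}

\subsection{Decomposable CSmodels}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Suppose that some $D_x$ is not perfect. Then there are $i<j<k$ with $i,j\in\pa_x(k)$ and $i\notin\pa_x(j)$. Let $v=x_{[j-1]}$, and obtain $w$ from $v$ by changing coordinate $i$. These vertices lie in one stage. Let $s=x_j$ and $r\ne s$. The label of the context $[x_{\pa_x(k)\cup\{k\}}]$ occurs in $t(vs)$, but in neither $t(vr)$ nor $t(ws)$. So $\TT$ is not balanced.

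Now suppose that every $D_x$ is perfect, and consider $\FF_\TT$. The graph $G_x$ is the skeleton of $D_x$, and the ordering is perfect for it. A clique with last vertex $k$ lies in $\pa_x(k)\cup\{k\}$. This proves (C1). Changing $x_j$ does not affect $\pa_x(j)$, nor the stage of $x_{[k-1]}$ for any $k$ with $j\notin\pa_x(k)$. Applying this in both directions gives (C2). Hence $\FF_\TT$ is chordal.

Fix $x$ and $k$, and put $C=\pa_x(k)$. Let $A$ be the component of $k$ in $G_x-C$, and let $B=[p]\setminus(A\cup C)$. By (G3), $[k-1]\setminus C\subseteq B$. By Lemma~\ref{lem:sep}, $X_A\ind X_B\mid x_C$ lies in $\sat(\FF_\TT)$. This has two consequences.

First, for $y\in[x_C]$, Lemma~\ref{lem:sat} shows that the product of the labels from $y_{[k]}$ to $y$ is a function of $y_A$ times a function of $y_B$. Sum over $y_{k+1},\dots,y_p$. For $v$ in the stage of $x_{[k-1]}$, we find that $t(vs)$ is a polynomial depending only on $s$ times one depending only on $v$. So $\TT$ is balanced.

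Second, by marginalization, every $f\in\MM(\FF_\TT)$ satisfies $X_k\ind X_{[k-1]\setminus C}\mid x_C$. By the chain rule, $f$ is the product of the labels $f(x_k\mid x_C)$, where we use any distribution for $X_k$ if $f(x_C)=0$. Thus $\MM(\FF_\TT)\subseteq\overline{\MM(\TT)}$. The reverse inclusion is clear.

Finally, let $\FF$ be chordal, and suppose that the ordering $1,\dots,p$ is perfect for all $G_x$. Put $\pa_x(k)=N_x(k)\cap[k-1]$. If $y\in[x_{\pa_x(k)}]$, then (G3) and Lemma~\ref{lem:sep} give $\pa_y(k)\subseteq\pa_x(k)$. Then $x\in[y_{\pa_y(k)}]$, so the two sets are equal. For each $k$, the contexts $[x_{\pa_x(k)}]$ therefore form a partition. They define a CStree $\TT$ whose DAGs are perfect with skeletons $G_x$. By the above, $\TT$ is balanced, and $\FF_\TT$ is chordal with the same graphs as $\FF$. Lemma~\ref{lem:sep} and Theorem~\ref{thm:HC} give $\MM(\FF)=\MM(\FF_\TT)=\overline{\MM(\TT)}$.
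\end{proof}

For the tree of a single DAG, the first assertion of Theorem~\ref{thm:trees} is due to Duarte and Solus \cite{DS21}. It is shown in \cite[Section 3]{ADV} that the assertion fails if the $D_x$ are replaced by the minimal context DAGs.

\begin{remark}
In \cite{ADV}, the saturated statements of $\TT$ are those derivable from the stages by the CSI axioms of \cite{DS22}. For balanced $\TT$, this set is $\sat(\FF_\TT)$. Derivable statements hold on $\MM(\TT)$, hence on its closure. For the converse, by absorption and intersection it suffices to derive $X_i\ind X_j\mid x_{[k]\setminus\{i,j\}}$ for every non-edge $i<j$ of $G_x$ and every $k\ge j$.

For $k=j$ this follows from the stage of $x_{[j-1]}$. Let $k>j$. As $x_i$ and $x_j$ vary, $\pa_x(k)$ never contains both $i$ and $j$. Stages are disjoint, so one of the two, say $i$, never lies in $\pa_x(k)$. This yields $X_i\ind X_k\mid X_j,\,x_{[k-1]\setminus\{i,j\}}$. Contraction with the statement for $k-1$, followed by weak union and specialization, completes the induction.
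\end{remark}

\section{Mixing properties of the Markov basis}\label{sec:mixing}

Let $\FF$ be chordal, and let $\XX\subseteq\RR^N$ be a fiber with $N\ge2$. Write $U$ for the uniform distribution on $\XX$ and $\E$ for its expectation. Passing from samples to contingency tables sends $U$ to the hypergeometric distribution used in exact tests \cite{DSt98}.

Let $E_{ij}$ be the conditional expectation given all observations other than $\omega^i$ and $\omega^j$. By Proposition~\ref{prop:markov}, the swap chain has transition operator
\[
P=\binom N2^{-1}\sum_{i<j}E_{ij}.
\]
Put $\kappa_n=\binom n2\log2/\log n!$. Then $\kappa_2=1$, and $\kappa_n$ is increasing because $(\log k)/(k-1)$ is decreasing. We write $\KL$ for relative entropy. Theorem~\ref{thm:mixing-intro} is the case $m=1$ of the next theorem, together with Example~\ref{ex:sharp}.

\begin{theorem}\label{thm:mixing}
Let $m\ge1$ be an integer. Suppose that $|\XX|\ge2$ and that every nonzero entry of the sufficient statistic of $\XX$ is at least $m$. Then the spectral gap of $P$ is at least $m/\binom N2$, and every distribution $\nu$ on $\XX$ satisfies
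\[
\KL(\nu P\,\|\,U)\le\Bigl(1-\kappa_{2m}\tbinom N2^{-1}\Bigr)\KL(\nu\,\|\,U).
\]
From any starting sample, the total variation distance to $U$ is at most $\epsilon$ after any number of steps exceeding $\kappa_{2m}^{-1}\binom N2\log\bigl(N\log|\RR|/(2\epsilon^2)\bigr)$.
\end{theorem}

We treat variance and entropy together. Take either $\Phi(t)=t^2$ and $\gamma_n=n/2$, or $\Phi(t)=t\log t$ and $\gamma_n=\kappa_n$. For $f\ge0$ and a conditional expectation $K$, put
\[
\DD(f,K)=\E\,\Phi(f)-\E\,\Phi(Kf)\ge0 .
\]
If the partition defining $K$ refines the one defining $K'$, then
\begin{equation}\label{eq:chain}
\DD(f,K')=\DD(f,K)+\DD(Kf,K').
\end{equation}
Moreover, $\DD(f,K)=\E\,b(f,Kf)$, where $b(s,t)$ is $(s-t)^2$ or $s\log(s/t)$. Both functions are jointly convex. So if a conditional expectation $R$ commutes with $K$, Jensen's inequality gives
\begin{equation}\label{eq:convex}
\DD(Rf,K)\le\DD(f,K).
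\end{equation}

The following result is the case of blocks of size two in \cite[Theorems 1.8 and 1.9]{BC24}. Its variance part goes back to \cite{DSh81}.

\begin{theorem}[Bristiel--Caputo]\label{thm:BC}
Give the symmetric group $\mathfrak S_n$, $n\ge2$, the uniform distribution. Let $T_{ij}$ average a function over a permutation and the permutation obtained by transposing its entries in positions $i$ and $j$. For both choices of $\Phi$ and all $f\ge0$,
\[
\sum_{i<j}\DD(f,T_{ij})\ge\gamma_n\,\DD(f,\E).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $\Omega$ be the set of outcomes that occur in samples of $\XX$. We prove, by induction on $|\Omega|$ and allowing $|\XX|=1$, that
\begin{equation}\label{eq:main}
\sum_{i<j}\DD(f,E_{ij})\ge\gamma_{2m}\,\DD(f,\E)\qquad\text{for all }f\ge0 .
\end{equation}
If $|\Omega|=1$, both sides vanish. Let $|\Omega|\ge2$.

By Lemma~\ref{lem:assemble}, $y\in\Omega$ if and only if every $Q\in\FF$ containing $y$ has a nonzero count. By Lemma~\ref{lem:sat}, $\Omega$ is therefore stable, and the construction of Section~\ref{sec:setup} applies. For $y\in\Omega$, the statistic of $\XX$ is at least $m\,a(y)$. Apply Lemma~\ref{lem:assemble} $m$ times, setting aside each copy of $y$ as it appears. We obtain a sample in $\XX$ that contains $y$ at least $m$ times.

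Consequently, each element of $\Omega_D$ has multiplicity at least $m$ in $\mu(\XX)$, so the number $n$ of active observations is at least $2m$. Likewise, each outcome that occurs in the fiber $\XX'=\rho(\XX)$ occurs at least $m$ times in one of its samples. So the nonzero counts of $\XX'$ are at least $m$. Its set of outcomes is $\rho(\Omega)\subsetneq\Omega$, and \eqref{eq:main} holds on $\XX'$ by induction.

By Lemma~\ref{lem:reduce}, all samples in $\XX'$ have the same number of preimages. Thus $\rho$ sends the uniform distribution on $\XX$ to that on $\XX'$. The same holds for fibers of pairs, which means that
\[
E_{ij}(h\circ\rho)=(E'_{ij}h)\circ\rho
\]
for every function $h$ on $\XX'$, where $E'_{ij}$ is the corresponding operator on $\XX'$. Let $R$ be the conditional expectation given $\rho\omega$. The self-adjoint operator $E_{ij}$ preserves the range of the orthogonal projection $R$, so the two commute. The induction hypothesis gives
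\begin{equation}\label{eq:base}
\sum_{i<j}\DD(Rf,E_{ij})\ge\gamma_{2m}\,\DD(Rf,\E).
\end{equation}

On $\XX$, let $T_{ij}$ average over exchanging the $D$-parts of $\omega^i$ and $\omega^j$ if both are active, and let it act trivially otherwise. Its partition refines those of $E_{ij}$ and $R$. By Lemma~\ref{lem:reduce}, each set $\rho^{-1}(\omega')\cap\XX$ is one orbit of $\mathfrak S_n$ permuting the active $D$-parts. Pull $f$ back to $\mathfrak S_n$, apply Theorem~\ref{thm:BC}, and average over $\omega'$. This gives
\begin{equation}\label{eq:leaf}
\sum_{i<j}\DD(f,T_{ij})\ge\gamma_n\,\DD(f,R)\ge\gamma_{2m}\,\DD(f,R).
\end{equation}
Since $RT_{ij}=R$, relations \eqref{eq:chain} and \eqref{eq:convex} yield
\[
\DD(f,E_{ij})=\DD(f,T_{ij})+\DD(T_{ij}f,E_{ij})\ge\DD(f,T_{ij})+\DD(Rf,E_{ij}).
\]
Summing over $i<j$ and using \eqref{eq:base}, \eqref{eq:leaf} and \eqref{eq:chain} proves \eqref{eq:main}.

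For $\Phi(t)=t^2$, inequality \eqref{eq:main} reads $\binom N2\langle f,(I-P)f\rangle\ge m\operatorname{Var}f$. Adding a constant extends it to all real $f$, which is the spectral gap bound. For $\Phi(t)=t\log t$, let $f$ be the density of $\nu$ with respect to $U$. By reversibility and convexity,
\[
\KL(\nu P\,\|\,U)=\E\,\Phi(Pf)\le\E\,\Phi(f)-\binom N2^{-1}\sum_{i<j}\DD(f,E_{ij}),
\]
and \eqref{eq:main} gives the contraction. The last assertion follows from $\KL(\nu\,\|\,U)\le N\log|\RR|$ and Pinsker's inequality.
\end{proof}

\begin{example}\label{ex:sharp}
The spectral gap bound is attained for all $m\ge1$ and $N\ge3m$. Take the graphical model of the path $2-1-3$ on binary variables. Consider the fiber of the sample with $m$ copies of $000$, $m$ copies of $011$ and $N-2m$ copies of $111$. Let $J$ index the $2m$ observations with first coordinate $0$, and put
\[
s_i=(-1)^{\omega^i_2},\qquad t_i=(-1)^{\omega^i_3},\qquad\varphi(\omega)=\sum_{i\in J}s_it_i .
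\]
Then $\varphi-E_{ij}\varphi$ equals $\frac12(s_i-s_j)(t_i-t_j)$ if $i,j\in J$, and it vanishes otherwise. Since $\sum_{i\in J}s_i=0$, summing over all pairs gives $m\varphi$. Hence $\varphi$ is an eigenfunction of $P$ with eigenvalue $1-m/\binom N2$.
\end{example}

\end{document}
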